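# The Quasi-Polynomial Cost Of Computing A Local Minimum To High Accuracy Under Random $L_2$ Regularization Of $C^4$ Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giving each weight its own random $L_2$ penalty removes the degenerate stationary points of a loss surface. We determine, up to a factor $\log\log n$ in the exponent, how many evaluations are then needed to compute a local minimum to high accuracy. For any nonnegative loss in $n$ weights with bounded fourth derivatives on a suitable ball, and independent uniform penalty coefficients, we give an algorithm that finds a nondegenerate local minimum with probability $1-\delta$. It reaches accuracy $\varepsilon$ with $N^{O(\log n)}+O(\log\log(1/\varepsilon))$ evaluations, where $N$ bounds $n$, $1/\delta$ and the scale parameters of the problem. No strict saddle assumption is made. Conversely, we construct losses with $N=n^{O(1)}$ on which every black-box algorithm needs $n^{\Omega(\log n/\log\log n)}$ evaluations to come within distance $n^{-\log n}$ of any local minimum. The lower bound holds for every distribution of the coefficients on $[0,2]^n$.

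## I. Introduction

Symmetries and inactive neurons give neural networks many stationary points with singular Hessians. Methods that escape saddles by following negative curvature cannot tell whether such a point is a minimum.

Mehta, Chen, Tang and Hauenstein [1] proposed to draw a separate weight decay coefficient for each weight. They used Sard's theorem to show that this removes flat stationary points from deep linear networks. They also suggested combining the regularizer with saddle-escaping methods, and singled out its computational consequences as a problem for future work. We study that problem for general smooth losses.

### A. Generalized $L_2$ Regularization

For a loss $L:\mathbb R^n\to[0,\infty)$ and $\lambda\in\mathbb R^n$, put
$$F_\lambda(w)=L(w)+\frac12\sum_{i=1}^n\lambda_iw_i^2. \tag{1}$$
This normalization matches the gradient equations of [1], where $L=\frac12\|W_{H+1}\cdots W_1X-Y\|_F^2$. A local minimum is *nondegenerate* if its Hessian is positive definite.

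The loss is fixed first, and $\lambda$ is then drawn. An algorithm is given $\lambda$ and must locate a local minimum of this particular $F_\lambda$. We count its queries to $L$, allowing exact real arithmetic, eigendecompositions and random sampling. Our algorithm queries values, gradients and Hessians. In the lower bound, a query may return all derivatives of $L$ at a point.

### B. Earlier Works on Finding Local Minima

Bottman, Cooper and Lerario [2] showed that (1) is a Morse function for generic $\lambda$ and any smooth $L$. Bharadwaj and Hoşten [3] improved the root counts of [1]. These results do not bound the cost of finding a minimum. General quantitative versions of Sard's theorem [4] have constants exponential in the dimension.

Approximate second-order stationary points can be found in polynomial time [5]–[7]. To conclude that they are close to minima, these works need a quantitative strict saddle assumption. Anandkumar and Ge [8] reach third-order stationarity and prove that fourth order is NP-hard. See [9], [10] for further hardness results. A fixed penalty does not avoid this difficulty, since it can be absorbed into $L$.

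Our setting is a smoothed analysis in the sense of Spielman and Teng [11]. Etscheid and Röglin [12] gave a quasi-polynomial smoothed bound for local Max-Cut. Cortild and Cartis [13] treat convex and gradient-dominated objectives, and Ubl, Yazdani and Hale [14] add linear terms adaptively near degenerate saddles. We know of no published subexponential upper bound or superpolynomial lower bound for (1) with a general loss and random $\lambda$.

We borrow several ideas: randomized continuation from Beltrán and Pardo [15], Hessian-based local norms from interior-point theory [16], and third-order test moves from [8]. The lower bound uses a hidden chain in the manner of [17], and a random audit chosen by hashing, as in the Fiat–Shamir construction [18].

### C. Our Contribution

1. For $C^4$ losses and independent uniform coefficients, we compute a nondegenerate local minimum with quasi-polynomially many queries (Theorem 1). This applies to deep linear networks of any fixed depth with arbitrary data.
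2. For losses with polynomially bounded fourth derivatives, we prove that polynomially many queries do not suffice at accuracy $n^{-\log n}$ (Theorem 2). The exponents in the two bounds differ by a factor $O(\log\log n)$.

Section II proves the upper bound. Section III constructs the hard losses, and Section IV proves the lower bound. Section V discusses the scope of the results. Throughout, $|\cdot|$ is the Euclidean norm.

## II. Computing a Nondegenerate Local Minimum

Let $n\ge2$, and let $\lambda$ be uniform on $[\lambda_-,\lambda_-+\sigma]^n$ with $\lambda_-\ge0$. Fix $\delta\in(0,1)$ and a starting point $w^0$, and put
$$F_*=L(w^0)+(\lambda_-+\sigma)|w^0|^2,\qquad R=\sqrt{16nF_*/(\sigma\delta)}.$$
Assume that $L\ge0$ is $C^4$ and that $\|D^4L\|\le M$ on the ball $|w|\le R+1$. Let $N$ be an integer exceeding $n$, $M$, $F_*$, $R+1$, $1/\sigma$, $1/\delta$ and a large absolute constant.

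**Theorem 1 (Upper bound).** *There is a randomized algorithm making $N^{O(\log n)}$ queries with the following property. With probability at least $1-\delta$ over $\lambda$ and its own randomness, it returns a point from which Newton's method converges quadratically to a local minimum $w^*$ of $F_\lambda$, where*
$$\nabla^2F_\lambda(w^*)\succeq N^{-O(\log n)}I,\qquad F_\lambda(w^*)\le F_\lambda(w^0)+\delta .$$
*Accuracy $\varepsilon$ takes $O(\log\log(1/\varepsilon))$ further queries.*

The algorithm moves the coefficients along a Brownian path through $\lambda$. At a fixed point $w$ the objective is then a martingale, so the expected total descent is bounded. This forces the iterate to be stable at most times. Stability alone is not enough, because a change in $\lambda_i$ exerts no force at $w_i=0$. We therefore also show that the number of small Hessian eigenvalues halves from one time scale to the next.

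Throughout this section, $\kappa=N^{-6}$ and $q=N^{-240}$. All points used lie in the ball $|w|\le R+1$, as verified after Lemma 3.

### A. Stable Points

Fix $w$, $\lambda$ and a scale $h>0$. Let $B=\nabla^2F_\lambda(w)$, and let $|B|$ be its matrix absolute value. Define
$$A=|B|+hI,\qquad \|z\|=h^{-1}\sqrt{z^\top Az}.$$
Then $|z|\le\sqrt h\,\|z\|$. Choose orthogonal eigenvectors $b_i$ of $B$ with $\|b_i\|=1$, and put
$$f(u)=h^{-2}\Big(F_\lambda\big(w+\textstyle\sum_iu_ib_i\big)-F_\lambda(w)\Big).$$
The matrix $\nabla^2f(0)$ is diagonal with entries in $[-1,1]$, and $\|D^4f\|\le N$.

The *test vectors* are $r(\pm e_i\pm e_j\pm e_k)$, where $r\in\{1,N^{-8}\}$ and the indices may coincide. We call $w$ *$h$-stable for $\lambda$* if $f\ge-N^{-24}$ at all test vectors. The *soft dimension* of $w$ at scale $h$ is the number of eigenvalues of $B$ that are at most $h$.

**Lemma 1.** *At a stable point, $|\nabla f(0)|\le N^{-7}$, $\nabla^2f(0)\succeq-N^{-5}I$, and $\|D^3f\|\le N^3$ on the unit ball. In particular, $B\succeq-hI$.*

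*Proof.* For a test vector $u$, Taylor's theorem gives $f(u)+f(-u)\le8N$. Hence $|f(u)|\le9N$, and the cubic Taylor polynomial $T$ of $f$ satisfies $|T(u)|\le13N$. The identity
$$\partial_{ijk}f(0)=\frac18\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,T(\epsilon_1e_i+\epsilon_2e_j+\epsilon_3e_k)$$
gives $\|D^3f\|\le13Nn^{3/2}+N\le N^3$ on the unit ball.

Now expand $f(\pm re_i)\ge-r^3$ with $r=N^{-8}$. This gives $|\partial_if(0)|\le r$ and $\partial_{ii}f(0)\ge-N^3r$. ∎

Suppose that $w$ is stable and $|\lambda'-\lambda|_\infty\le N^{-29}h$. Put $G=h^{-2}F_{\lambda'}$ and $\Omega=\{p:\|p-w\|\le\kappa\}$. With derivatives measured in $\|\cdot\|$, Lemma 1 gives, on $\Omega$,
$$\|D^3G\|\le N^3,\qquad\|D^2G-h^{-2}B\|\le2N^{-3},\qquad\|D^2G\|\le2. \tag{2}$$

**Lemma 2 (Halving).** *Let $w$ be $h$-stable for $\lambda$, with soft dimension $k$. Let $\lambda'-\lambda$ have independent centered Gaussian entries with standard deviation at least $N^{-32}h$. The following event has probability at most $N^{-12}$: $|\lambda'-\lambda|_\infty\le N^{-29}h$, and some $x$ with $\|x-w\|\le\kappa/2$ is $qh$-stable for $\lambda'$ with soft dimension $k'>k/2$ at scale $qh$.*

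*Proof.* *Choice of coordinates.* Let $E$ be the span of the eigenvectors of $B$ with eigenvalue at most $h$. In an $n\times k$ basis matrix of $E$, choose a set $S$ of $k$ rows whose determinant has the largest absolute value. By Cramer's rule, each $y\in\mathbb R^S$ has a unique lift $\hat y\in E$ with $\hat y_S=y$, and
$$|\hat y|\le N|y|,\qquad\|\hat y\|\le2N|y|/\sqrt h. \tag{3}$$

Suppose $z_S=0$, and write $z=z_E+z_\perp$. Then $|z_E|\le N|z_\perp|$. Since $A\preceq2hI$ on $E$ and $A\succeq2hI$ on $E^\perp$, also $\|z_E\|\le N\|z_\perp\|$. On $E^\perp$ we have $B\succeq A/2$. Lemma 1 and (2) now give
$$D^2G(p)[z,z]\ge N^{-3}\|z\|^2\qquad(p\in\Omega,\ z_S=0). \tag{4}$$

Condition on the $\lambda'_i$ with $i\notin S$. We may assume that they are within $N^{-29}h$ of $\lambda_i$. By (4), for each $y\in\mathbb R^S$ there is at most one $p(y)\in\Omega$ with $p(y)_S=y$ and $\partial_iG(p(y))=0$ for all $i\notin S$. This point does not depend on $\lambda'_S$. Define
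$$Z=\{y:\ p(y)\text{ exists and }|\partial_iL(p(y))+\lambda_i'y_i|\le N^9qh^{3/2}\text{ for all }i\in S\}.$$

*The mean volume of $Z$ is small.* For fixed $y$,
$$\Pr(y\in Z)\le\prod_{i\in S}\min\{1,\ N^{41}q\sqrt h/|y_i|\}.$$
Each $y_i$ ranges over an interval of length at most $2\sqrt h$. Integration gives
$$\mathbb E\operatorname{vol}Z\le(N^{42}q\sqrt h)^k. \tag{5}$$

*The event makes $Z$ large.* Let $x$ be as in the statement, with Hessian $B'$, local norm $\|\cdot\|'$ and soft space $E'$. Since $-qhI\preceq B'\preceq2A$, we have $\|z\|'\le3\|z\|/q$. Lemma 1 at $x$ and the definition of $E'$ give
$$\|DG(x)\|\le3q,\qquad\|D^2G(x)[z,\cdot]\|\le q\|z\|\quad(z\in E'). \tag{6}$$
For $z\in E'$, apply (4) to $z-\widehat{z_S}$. This gives $\|z-\widehat{z_S}\|\le N^3(q\|z\|+2\|\widehat{z_S}\|)$, and hence, by (3),
$$|z_S|\ge N^{-5}\sqrt h\,\|z\|\qquad(z\in E'). \tag{7}$$
In particular $k'\le k$, so the event is empty when $k=0$.

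Consider $p=x+z+\hat y$ with $z\in E'$, $\|z\|\le\sqrt q$ and $\|\hat y\|\le q$. By (2) and (6), $\|DG(p)\|\le3N^3q$. Minimize $G$ over the points of $\Omega$ with the same $S$-coordinates as $p$. By (4), the minimizer is within $6N^6q$ of $p$. It is therefore interior to $\Omega$, and $\|DG\|\le N^7q$ there. Applying this derivative to the lifts of the coordinate vectors shows that $p_S\in Z$.

By (3) and (7), $Z$ thus contains a rectangular box with $k'$ sides of length $N^{-6}\sqrt{qh}$ and $k-k'$ sides of length $N^{-6}q\sqrt h$. Its volume is at least $(N^{-6}q\sqrt h)^kq^{-k/4}$. Markov's inequality and (5) bound the probability by $(N^{48}q^{1/4})^k\le N^{-12}$. ∎

### B. The Continuation Method

Put
$$J=\lfloor\log_2n\rfloor+2,\qquad s_j=N^{-5}q^j,\qquad h_j=N^{30}s_j,\qquad r_j^2=N^{-14}h_j.$$
For $0\le j\le J$, divide $[0,s_0^2]$ into *level-$j$ windows* of length $s_j^2$. Choose $\tau$ uniformly among the left endpoints of the level-$J$ windows. Sample a standard Brownian motion $\beta$ in $\mathbb R^n$, and set
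$$\lambda(t)=\lambda+\beta(t)-\beta(\tau),\qquad F_t=F_{\lambda(t)}.$$

A *level-$j$ call* receives a base point $w$ and a level-$j$ window $[t_0,t_1]$. It proceeds as follows.

1. If $j\ge1$ and $w$ is not $h_j$-stable for $\lambda(t_0)$, return a test point that violates stability.
2. If $j=J$, return $w$.
3. Set $x=w$. For each level-$(j+1)$ subwindow in turn, with right endpoint $t$:
   - Replace $x$ by the output of the call with base $x$ on this subwindow.
   - If $F_t(x)>F_t(w)$, reset $x=w$.
   - If $j\ge1$ and $\max_i|x_i^2-w_i^2|>r_j^2$, leave the loop. We call this an *exit*.
   - If $|\lambda(t)-\lambda(t_0)|_\infty>Ns_j$, leave the loop.
4. Return whichever of $x$ and $w$ has the smaller value of $F_{t_1}$.

The algorithm runs the level-$0$ call from $w^0$. It outputs the base of the level-$J$ call that starts at time $\tau$, if that call is made. There are at most $2q^{-2J}=N^{O(\log n)}$ calls, each using $O(n^3)$ queries.

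Given $(\beta,\tau)$, the vector $\lambda(0)$ is uniform on a translate of the original cube. At a cost of $\mathbb E|\beta(\tau)|_1/\sigma\le N^{-3}$ in total variation, we may therefore assume that $\lambda(0)$ is uniform on the original cube and independent of $(\beta,\tau)$. The target is still $\lambda(\tau)$.

With probability at least $1-\delta/4$, all entries of $\lambda(0)$ are at least $\sigma\delta/(4n)$. Fix such a $\lambda(0)$. The run is now adapted to $\beta$ and independent of $\tau$.

**Lemma 3.** *Let $j\ge1$. In the local norm of a level-$j$ call, its output is within $3$ of its base, and the bases of its immediate subcalls are within $\kappa/2$.*

*Proof.* Use downward induction on $j$. Only step 3 needs attention. Drop the index $j$, and suppose that the current subcall has base $x$ with $\|x-w\|\le\kappa/2$.

By Lemma 1 and (2), its Hessian $B'$ satisfies $A\preceq2(|B'|+hI)$. Hence $\|z\|\le\sqrt{2q}\,\|z\|'$. The subcall therefore moves $x$ by at most $\kappa/2$ in $\|\cdot\|$, and by at most $3\sqrt{qh}\le r$ in Euclidean norm.

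It remains to show that the new point $x'$ has $\|x'-w\|\le\kappa/2$ if the loop continues. If $|w_i|\le2r$, then $|x_i'-w_i|\le5r$. If $|w_i|>2r$, this coordinate has had absolute value at least $\sqrt3\,r$ at every base so far. It has therefore kept its sign, and $|x_i'-w_i|\le r$. Thus $z=x'-w$ satisfies $|z|^2\le\kappa^2h/16$.

If $\kappa/2<\|z\|\le\kappa$, Lemma 1 gives
$$\frac{F_{t_0}(x')-F_{t_0}(w)}{h^2}\ge\frac12\Big((1-2N^{-5})\|z\|^2-\frac{|z|^2}h\Big)-N^{-7}\|z\|-\frac{N^3}6\|z\|^3\ge\frac{\kappa^2}{16}.$$
The three checks in step 3 bound the left side by $nNsr^2/h^2\le N^{-42}$. This is a contradiction. ∎

Each level-$1$ base $x$ has $F_t(x)\le F_t(w^0)\le F_*$ at a time when $\min_i\lambda_i(t)\ge\sigma\delta/(8n)$. Hence $|x|\le R$. Lemma 3, applied in the order in which the calls are made, keeps all later points within $\sum_{j\ge1}4\sqrt{h_j}<1$ of such a base.

We say that a call *loses* its whole window if it returns in step 1. It loses $[t,t_1)$ if it exits at time $t$.

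**Lemma 4.** *For each $j\ge1$, the expected total time lost by level-$j$ calls is at most $2N^{-13}$.*

*Proof.* Define the *drop* of a call as $F_{t_0}(\text{base})-F_{t_1}(\text{output})$. For a point $x$ chosen by time $t$, the later increments of $F_\cdot(x)$ have conditional mean zero.

A call that returns in step 1 has expected drop at least $N^{-24}h_j^2\ge N^{14}s_j^2$. A call that returns in step 2 has expected drop zero. Any other call has expected drop $\mathbb E\,(F_{t_1}(w)-F_{t_1}(x))_+$.

After an exit at time $t$, the difference $F_{t_1}(w)-F_{t_1}(x)$ is conditionally Gaussian. Its mean is nonnegative, and its standard deviation is at least $\frac12r_j^2\sqrt{t_1-t}$. Its positive part therefore has mean at least
$$\tfrac16r_j^2\sqrt{t_1-t}\ge N^{14}(t_1-t).$$
In all cases, the expected drop is at least $N^{14}$ times the expected time lost.

The drop of a call that reaches step 3 is the sum of the drops of its subcalls, nonnegative terms from resets and step 4, and a term of mean zero. Hence the expected total drop at level $j+1$ is at most that at level $j$. At level $0$ it is at most $F_*+\frac12(R+1)^2\,\mathbb E|\beta(s_0^2)|_\infty\le2N$. ∎

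*Proof of Theorem 1.* By Gaussian tail bounds, except with probability $N^{-3}$, we have $|\lambda(t)-\lambda(t_0)|_\infty\le Ns_j$ throughout every window of every level $j$. By Lemma 4, $\tau$ lies in lost time with probability at most $2JN^{-3}$. Outside these events, the calls of levels $1,\dots,J$ containing $\tau$ all exist and have stable bases $w_1,\dots,w_J$. Let $\tau_j$ be their starting times and $k_j$ their soft dimensions.

The probability that $\tau_{j+1}-\tau_j<N^{-4}s_j^2$ is $N^{-4}$. Otherwise Lemma 2 applies, conditionally on $\tau$ and the path up to $\tau_j$. Together with Lemma 3, it gives $k_{j+1}\le k_j/2$ except with probability $N^{-12}$. All failure probabilities sum to less than $\delta$. On success, $k_J=0$.

At $w_J$ we then have $\nabla^2f(0)\succeq I/2$. By Lemma 1, $\nabla^2f\succeq I/4$ on $|u|\le\kappa$, and this ball contains a minimizer with $|u|\le8N^{-7}$. The Newton errors satisfy $e_{i+1}\le2N^3e_i^2$. In the original coordinates, the Hessian at the minimizer is at least $h_JI/4$.

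Finally, with $w_0=w^0$, step 3 ensures $F_{\tau_j}(w_j)\le F_{\tau_j}(w_{j-1})$. Hence $F_\tau(w_j)\le F_\tau(w_{j-1})+N^3s_j$. Summing over $j$ proves the bound on the value. ∎

**Remark 1.** For a deep linear network, $L$ is a polynomial of degree $2H+2$. For fixed $H$, one can take $N$ polynomial in $n$, $\|X\|_F$, $\|Y\|_F$, $|w^0|$, $\lambda_-+\sigma$, $1/\sigma$ and $1/\delta$. No rank or genericity condition on the data is needed.

## III. A Family of Hard Losses

The notation of Section II is not used from here on. We write $c,C$ for positive absolute constants and take $n$ large.

**Theorem 2 (Lower bound).** *There is a random $C^\infty$ function $L:\mathbb R^n\to[0,\infty)$, with $L(0)\le n^C$ and $\|D^4L\|\le n^C$ everywhere, that has the following property. Let $\lambda\in[0,2]^n$. A randomized algorithm that knows $\lambda$ and makes at most $n^{c\log n/\log\log n}$ queries outputs a point within $n^{-\log n}$ of a local minimum of $F_\lambda$ with probability at most $1/n$.*

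The law of $L$ does not depend on $\lambda$. By averaging, for any distribution of $\lambda$ on $[0,2]^n$ and any such algorithm, some fixed loss defeats it.

The loss measures the penalty and cancels it. Some weights store estimates of the coefficients of other weights. A random function of these estimates selects a subset of the measured weights, moves them near zero, and subtracts the estimated penalty from them. The unselected weights audit the estimates, so that a state with many wrong estimates is unstable.

The selected weights then feel a much smaller perturbation, and the construction is repeated on them. Each repetition shrinks the scale by a power of $n$ and the dimension by only a power of $\log n$. Every scale carries one digit of a long counter, which an algorithm must run to its end.

### A. Nodes and Controls

Put
$$\ell=\lceil\log n\rceil,\quad J=\Big\lfloor\frac{\ell}{30\log\ell}\Big\rfloor,\quad K=\lfloor n^{1/5}\rfloor,\quad\varphi=\ell^{-3},\quad\nu=n^{-10},\quad\eta=n^{-50},$$
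$$n_0=n,\quad n_{j+1}=\lfloor n_j/\ell^{12}\rfloor,\quad\Delta_j=\sqrt{\ell^9/n_j},\quad\rho_0=2,\quad\rho_{j+1}=1/\Delta_j.$$
Then $n_j\ge\sqrt n$ for $j\le J$. For constants $r<r'$, let $S_{r,r'}$ be a fixed smooth nondecreasing function equal to $0$ on $(-\infty,r]$ and to $1$ on $[r',\infty)$.

We build a tree of *nodes*, with leaves at depth $J$. A node of depth $j$ has a variable $w\in\mathbb R^{n_j}$, and we write $y_i=w_i^2$. Its first $m=\lfloor n_j/3\rfloor$ coordinates are *probes*. The other coordinates are read through the even function
$$\omega(r)=S_{0,1}(\Gamma-|r|/\eta)\,\sin^2(r/\eta),$$
where $\Gamma$ is a multiple of $\pi$ with $2\rho_j\le(\Gamma\eta)^2\le3\rho_j$. The values $x=\omega(w_i)\in[0,1]$ are *controls*. We use the following ones:

- one *switch* $s$;
- $m$ *gauges*, rescaled as $u_i=7x-1\in[-1,6]$, one for each probe;
- $K$ *registers*, each consisting of $\ell^3$ controls.

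The next lemma says that a control behaves like a variable in $[0,1]$ on which the penalty has no effect.

**Lemma 5.** *Let $|a|\le\rho_j$, and let $r$ be a local minimum of $g(\omega(r))+r^4/2-ar^2$, with $g$ smooth. Put $x=\omega(r)$.*

1. *If $\nu\le x\le1-\nu$, then $|g'(x)|\le\nu$ and $g''(x)\ge-\nu$.*
2. *Suppose $|g''(x)|\le n^5$. If $x<\nu$, then $g'(x)\ge-\nu$. If $x>1-\nu$, then $g'(x)\le\nu$.*

*Proof.* Assume $r\ge0$, and put $V=r^4/2-ar^2$. For $r\ge(\Gamma-1)\eta$ we have $V'>0$ and $\omega'\le0$. So $r<\Gamma\eta$, and $|V'|,|V''|\le n$. At the minimum,
$$g'\omega'+V'=0,\qquad g''\omega'^2+g'\omega''+V''\ge0.$$
In part 1, $|\omega'|\ge\nu/\eta$ and $|\omega''|\le C/\eta^2$. Thus $|g'|\le n^{-39}$ and $g''\ge-Cn^{-19}$.

In part 2, if $r\ge(\Gamma-1)\eta$, then $x\le\sin^21$ and the first equation forces $g'>0$. Otherwise $\omega''=2(1-2x)/\eta^2$. A violation would then give $|\omega'|\le n/\nu$ and $g'\omega''\le-\nu/\eta^2$, contradicting the second-order condition. ∎

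### B. The Tuning Function

Each node has a function $P$. At a leaf, $P=0$. Consider a node of depth $j<J$, and write $\Delta=\Delta_j$.

A *cell* is a vector $v\in(n^{-1}\mathbb Z\cap[-1,6])^m$. For every node and cell, independently draw bits $z_1,\dots,z_m$ with mean $\varphi$. Put
$$d_i=\begin{cases}v_i-\frac32\Delta&\text{if }v_i\in[\frac12,\frac52],\\0&\text{otherwise,}\end{cases}\qquad W=\{i:z_i=1,\ d_i\ne0\}.$$
If $|W|\ge\ell^8n_{j+1}$, split the first $\ell^8n_{j+1}$ elements of $W$ into $\ell^8$ equal blocks. Each block $\mathcal B$ defines a *child* of the cell, which is a new node with variable $w_{\mathcal B}/\sqrt\Delta$. Otherwise the cell has no children. Different cells have different children.

Fix a smooth function $\psi$ with $0\le\psi'\le1$, equal to $y$ for $y\le4$ and constant for $y\ge5$. Define
$$\alpha(s)=\frac{\Delta^{S_{1/3,1/2}(s)}-\Delta}{1-\Delta},\qquad t_i(s)=\frac{\varphi-z_i}{1-\varphi}\,d_i\,(1-\alpha(s)),\qquad b(s)=s-\frac{s^2}4.$$
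The function $\alpha$ falls from $1$ to $0$ on $[\frac13,\frac12]$, and
$$|\alpha'|\le C\ell(\alpha+\Delta),\qquad|\alpha''|\le C\ell^2(\alpha+\Delta). \tag{8}$$
With sums over probes, put
$$\Psi_v(s,y)=\sum_i\Big[t_i(s)\big(v_i-\psi(y_i)\big)+\tfrac12t_i(s)^2\Big]+b(s)\sum_{i\notin W}\big(\psi(y_i)-v_i-t_i(s)\big)^2-\ell^7(s+s^2).$$
The first sum shifts the probes, the second is the audit, and the last term rewards turning the switch on.

Define the cutoffs
$$\Theta_1=\prod_i\big(1-S_{0.3,0.35}(\operatorname{dist}(nu_i,\mathbb Z))\big),\qquad\Theta_2=\prod_i\big(1-S_{0.4,0.45}(\operatorname{dist}(nu_i,\mathbb Z))\big),$$
and let $\chi=S_{2/3,3/4}(s\Theta_2)$. Let $v$ be the cell nearest to $u$, with a fixed rule for ties, and let $\mathsf c$ range over its children. We set
$$\begin{aligned}P={}&\frac{1-S_{1/8,1/4}(s)}n\sum_i\Big[(\psi(y_i)-u_i)^2+n^{-2}\sin^2(\pi nu_i)\Big]\\&+\ell^{3/2}n_j\,s(1-\Theta_1)+\Psi_v(s\Theta_2,y)+\chi\Delta^2\sum_{\mathsf c}P^{\mathsf c}.\end{aligned}\tag{9}$$
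We call the first line the *guide*. All terms that depend on $v$ vanish where $\Theta_2=0$, so $P$ is smooth. Induction from the leaves gives
$$|P|\le2\ell^{3/2}n_j,\qquad\Delta^2\sum_{\mathsf c}|P^{\mathsf c}|\le2\ell^{13/2}. \tag{10}$$

A point *meets* the nearest cell of the root and, recursively, the nearest cells of the children of any cell it meets. It *occupies* a cell it meets if $\Theta_1>0$ at that node and at all its ancestors. A point meets at most $n$ cells.

### C. The Counter

For each word $\mathbf k$ over $\{1,\dots,K\}$ of length between $1$ and $J+1$, draw an independent uniform *key* in $\{\pm1\}^{\ell^3}$. The *overlap* of a key $e$ with a register $x$ is $\ell^{-3}\sum_ie_i(2x_i-1)$. At a node of depth $j$, for a word $\mathbf k$ of length $j$, let $p_{\mathbf kk}$ be the overlap of the key $\mathbf kk$ with register $k$.

Put $\theta=S_{1/2,3/4}$ and $\zeta(p)=pS_{1/4,1/2}(p)$. Define
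$$Q_{\mathbf k}=\sum_{k=1}^K\Big(\prod_{i<k}\theta(p_{\mathbf ki})\Big)\Big[\zeta(p_{\mathbf kk})+\big(1-\theta(p_{\mathbf kk})\big)T_{\mathbf kk}\Big]. \tag{11}$$
Here $T_{\mathbf kk}=\ell^{-9}(2+p_{\mathbf kk})$ at a leaf. At other nodes,
$$T_{\mathbf kk}=\chi\sum_{\mathsf c}\Big[\ell^{-9}(2+p_{\mathbf kk})\,\theta(p^{\mathsf c}_{\mathbf kkK})+\Delta^2Q^{\mathsf c}_{\mathbf kk}\Big].$$
Thus a register is steered toward its key once some child has filled its last register. By induction, $0\le T_{\mathbf kk}\le4/\ell$ and $0\le Q_{\mathbf k}\le CK$.

Using the functions of the root, the loss is
$$L(w)=\frac12\sum_{i=1}^n(w_i^2-2)^2+P-\frac1nQ_\emptyset+n^2. \tag{12}$$
It is smooth and nonnegative, and $L(0)\le3n^2$.

To bound its derivatives, let $M_r(j)$ bound the partial derivatives of order $r$ of all $P$ and $Q_{\mathbf k}$ at depth $j$. The functions of each child enter with a factor $\Delta^2$ and with nonnegative weights of sum at most $1$. These weights depend only on the controls of the parent. Each differentiation in a child variable costs $\Delta^{-1/2}$, and different children use disjoint variables. Hence, for $1\le r\le4$,
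$$M_r(j)\le\Delta_j^{2-r/2}M_r(j+1)+n^C\Big(1+\max_{r'<r}M_{r'}(j+1)\Big).$$
Since $M_0\le n^2$, induction on $r$ gives $\|D^4L\|\le n^C$.

We also record that a child's functions are locally independent of a coordinate whose square exceeds $3\rho_{j+1}$ in the child's units. In the parent's units, this threshold is $y_i=3$.

## IV. Local Minima of the Hard Losses

### A. Typical Cells

Fix $\lambda\in[0,2]^n$. Attach a vector $a$ to each node, and put $U_a(w)=\sum_i(y_i^2/2-a_iy_i)$. At the root, take $a_i=2-\lambda_i/2$, so that $F_\lambda=U_a+P-Q_\emptyset/n$ up to a constant. For a child of the cell $v$, take
$$a_i'=\frac{a_i+t_i(1)}\Delta=\frac32+\frac{a_i-v_i}\Delta\qquad(i\in\mathcal B). \tag{13}$$
A node of depth $j$ is *admissible* if $|a|_\infty\le\rho_j$ and at least nine tenths of the $a_i$ lie in $[1,2]$. The root is admissible.

For a cell $v$, a probe $i$ is *relevant* if $d_i\ne0$ or $a_i\in[1,2]$. For relevant $i$, let $\xi_i$ be $v_i-a_i$ truncated to $[-\frac14,\frac14]$. For other $i$, let $\xi_i=0$. A relevant probe is *light* if $|\xi_i|<\frac14$, and *heavy* otherwise. Every light probe has $d_i\ne0$.

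Put $X=\sum_i\xi_i^2$. A cell of an admissible node is *typical* if
$$\Big|\sum_i(z_i-\varphi)d_i\xi_i\Big|\le2\ell\sqrt X,\qquad\sum_iz_i\xi_i^2\le2\varphi X+\ell^2, \tag{14}$$
$$\#\{i:z_i=1,\ |\xi_i|>\tfrac\Delta2\}\le\frac{8\varphi X}{\Delta^2}+\ell^2,\qquad\#\{i:z_i=1,\ a_i\in[1,2]\}\ge\frac{\varphi m}2. \tag{15}$$
Cells of other nodes are typical by convention.

The vectors $a$, $d$ and $\xi$ do not depend on the cell's own bits $z$. Given the bits of its ancestors, a cell is therefore atypical with probability at most $5e^{-\ell^2}$. Indeed, the first condition follows from Hoeffding's inequality and the last from Chernoff's bound. The other two follow from $\mathbb E\exp(\sum c_iz_i)\le\exp(2\varphi\sum c_i)$ for $c_i\in[0,1]$.

### B. Passing to the Next Scale

In the next two statements, the node is admissible and has depth $j$, the word $\mathbf k$ has length $j$, and $\gamma\in[0,3]$. We assume that $w$ is a local minimum of
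$$\mathcal F=U_a+P-Q_{\mathbf k}/n-\gamma\,\theta(p_{\mathbf kK}), \tag{16}$$
and that all cells it occupies in the subtree of this node are typical.

Derivatives with respect to controls refer to $\mathcal F-U_a$. The second derivatives are at most $n^5$ in absolute value, so Lemma 5 applies to each control.

**Lemma 6 (Tuning).** *If $j<J$, then $s>1-\nu$ and $\Theta_1>0$. Moreover, the occupied cell has an admissible child with $y_i\le3$ throughout its block.*

*Proof.* *Step 1: $s\ge\nu$.* Suppose $s<\nu$. All terms other than the guide then contribute at most $n^{-6}$ to the first two derivatives in a gauge. The guide contributes
$$n^{-1}\big(2(u_i-\psi(y_i))+\pi n^{-1}\sin(2\pi nu_i)\big)\quad\text{and}\quad n^{-1}\big(2+2\pi^2\cos(2\pi nu_i)\big).$$
Since $0\le\psi\le5$, part 2 of Lemma 5 excludes both ends of the range of $u_i$. Part 1 then gives $|u_i-\psi(y_i)|\le2/n$ and $\operatorname{dist}(nu_i,\mathbb Z)<0.3$.

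So $\Theta_1=\Theta_2=1$ and $|v_i-\psi(y_i)|\le3/n$. The derivative in $s$ is at most $9m/n^2-\ell^7$, contradicting Lemma 5.

*Step 2: $\Theta_1>0$.* Otherwise the derivative in $s$ is at least $\ell^{3/2}n_j-C\ell n_j$, again contradicting Lemma 5. Hence $\Theta_2=1$, and the cell is occupied and typical.

*Step 3: the audit detects errors.* Suppose $s>\frac14$, and let $i\notin W$ be relevant. Put $e_i=\psi(y_i)-v_i-t_i$. We claim that
$$|e_i|\ge|\xi_i|/3,\qquad\text{and}\qquad0<y_i<4\ \text{ if $i$ is light}. \tag{17}$$
Here $0\le t_i\le3\varphi$ and $0\le b\le\frac34$. The derivative of $\mathcal F$ in $y_i$ is
$$y_i-a_i+\psi'(y_i)(2be_i-t_i).$$
It vanishes if $y_i>0$ and is nonnegative if $y_i=0$. There are three cases.

- If $0<y_i<4$, then $e_i=(a_i-v_i)/(1+2b)$.
- Let $y_i=0$. If $d_i\ne0$, then $e_i\le-\frac12$ and $v_i-a_i\ge\frac12$. If $d_i=0$, then $2be_i\ge a_i\ge1$.
- Let $y_i\ge4$. If $d_i\ne0$, then $e_i\ge1$ and $a_i>3$. If $d_i=0$, then $2b|e_i|\ge y_i-a_i\ge2$.

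Each case gives (17).

*Step 4: $s>1-\nu$.* Suppose first that $s\in[\nu,1-\nu]\setminus(\frac13,\frac12)$. Then $t_i'=t_i''=0$. By (10) and $b''<0$, the second derivative in $s$ is at most $C\ell^{13/2}-2\ell^7$. This contradicts Lemma 5.

Now let $s\in(\frac13,\frac12)$, where the guide and the children are switched off. For a light $i\in W$ we have $t_i\le0$ and $a_i<3$, so the first-order condition gives $y_i=(a_i+t_i)_+$.

Vary $s$ along the following curve. For each light probe with $y_i>0$, keep $y_i-t_i(s)$ fixed. Keep all other variables fixed. For a moving probe,
$$\tfrac12y_i^2-a_iy_i+t_i(v_i-y_i)+\tfrac12t_i^2=\tfrac12(y_i-t_i)^2-a_i(y_i-t_i)+t_i\xi_i.$$
The probes contribute to the second derivative along the curve as follows.

- A light probe outside $W$ contributes $t_i''\xi_i-e_i^2/2$.
- A heavy probe outside $W$ contributes at most $t_i''\xi_i-e_i^2/2+C\varphi\ell^2\xi_i^2$, because $|t_i'|,|t_i''|\le C\varphi\ell^2$ and $|\xi_i|=\frac14$.
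- An irrelevant probe has $t_i=0$ and contributes at most zero.
- A probe in $W$ contributes at most $t_i''\xi_i+C\ell^2\xi_i^2$.

The last bound is clear if the probe moves or is heavy. In the remaining case $y_i=0$, and the part of its term that varies with $s$ is $r^2/2$, where $r=v_i+t_i=\frac32\Delta+d_i\alpha$. Here $0<r\le\xi_i$, and (8) gives $|t_i'|\le C\ell r$ and $|t_i''|\le C\ell^2r$. This proves the bound.

Sum these contributions, using (8), (14), (17) and $\varphi\ell^2=1/\ell$. The second derivative along the curve is at most
$$C\ell^3\sqrt X+C\ell^4-X/20-2\ell^7\le-\ell^7.$$
This contradicts part 1 of Lemma 5, applied to the restriction of $\mathcal F$ to the curve.

*Step 5: an admissible child exists.* Since $s>1-\nu$, Lemma 5 gives $\frac12\sum_{i\notin W}e_i^2-3\ell^7\le\nu$. With (14) and (17), this implies $X\le C\ell^7$. In particular, there are at most $C\ell^7$ heavy probes.

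By (15), $|W|\ge\varphi m/2-C\ell^7\ge\ell^8n_{j+1}$, so all $\ell^8$ children exist. At most $C\ell^7$ blocks contain a heavy probe. Also by (15), at most $Cn_j\ell^{-5}$ elements of $W$ have $|\xi_i|>\Delta/2$. These elements make up more than a tenth of at most $C\ell^7$ blocks. Some block avoids both exceptions, and its child is admissible by (13).

Finally, suppose $y_i>3$ in this block. The child's terms are then locally independent of $y_i$, so $y_i=a_i+t_i\psi'(y_i)\le a_i<3$. This is a contradiction. ∎

**Proposition 1.** *Under the same assumptions, and for every $j\le J$, we have $p_{\mathbf kK}\ge\frac34$.*

*Proof.* Use downward induction on $j$. Suppose the claim fails, and let $k$ be the first index with $p:=p_{\mathbf kk}<\frac34$. We show that
$$\partial Q_{\mathbf k}/\partial p\ge\ell^{-9}. \tag{18}$$
In (11), the terms before the $k$th do not involve $p$, and those after it are nondecreasing in $p$. The prefactor of the $k$th term is $1$.

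If $p\ge\frac12$, the $k$th term has derivative at least $1-C/\ell$. If $p<\frac12$ and the node is a leaf, its derivative is at least $\ell^{-9}$.

Otherwise take the child $\mathsf c$ from Lemma 6, and fix all variables outside its block. We have $\chi=1$, the guide is off, and only the $k$th term of (11) involves the child. By (13), the restriction of $\mathcal F$ is locally a constant plus
$$\Delta^2\Big(U_{a'}+P^{\mathsf c}-Q^{\mathsf c}_{\mathbf kk}/n-\gamma'\theta(p^{\mathsf c}_{\mathbf kkK})\Big),\qquad\gamma'=\frac{2+p}{n\ell^9\Delta^2}\in[0,3].$$
The induction hypothesis gives $\theta(p^{\mathsf c}_{\mathbf kkK})=1$, and (18) follows.

Since $p<\frac34$, some control in register $k$ is more than $\frac18$ away from the endpoint of $[0,1]$ prescribed by the key. By (18), moving it toward that endpoint has derivative at most $-2n^{-1}\ell^{-12}<-\nu$. The term in $\gamma$ can only lower this derivative. This contradicts Lemma 5. ∎

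### C. Counting Queries

*Proof of Theorem 2.* Suppose the algorithm makes fewer than $K^J$ queries, and treat its output $\hat w$ as one more query. Note that $K^J=n^{\Theta(\log n/\log\log n)}$.

*No atypical cell is met.* Condition on the keys and on the algorithm's randomness. The answer to a query depends only on the bits of the cells that it meets. Reveal these bits when they are first needed, ancestors first. Each newly revealed cell is atypical with conditional probability at most $5e^{-\ell^2}$. So some query meets an atypical cell with probability at most $5nK^Je^{-\ell^2}=o(1/n)$.

*The last key is not found.* Now condition on all cell bits and on the algorithm's randomness. Number the keys in post-order: siblings appear in increasing order, and each word follows all its extensions. There are between $K^{J+1}$ and $2K^{J+1}$ keys, and the last is the one-letter word $K$.

Call a key *visible* at a point if it has overlap at least $\frac14$ with a register of the root or of a child of a cell met by that point. There are at most $n$ such registers.

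Near a point where a key is invisible, it enters (11) only through the linear factor $2+p$ in $T$. Except for the first key, this factor is multiplied by $\theta$ of an overlap with the preceding key. At an internal node, the multiplier is displayed in the definition of $T$. At a leaf, it occurs in one of the products in (11) along the path from the root. Consequently, if all keys numbered $t$ or higher are invisible at a point, then $L$ agrees near that point with the function $L_t$ obtained by replacing all keys after the $t$th by zero.

Simulate the algorithm, answering its $t$th query with $L_t$. That query is then independent of the keys numbered $t$ or higher. By Hoeffding's inequality, each of these keys is visible there with probability at most $ne^{-\ell^3/32}$. A union bound over keys and queries shows that, except with probability $o(1/n)$, the simulation agrees with the true run and the last key is invisible at $\hat w$.

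*Conclusion.* Assume that neither exceptional event occurs, and suppose that a local minimum $w^*$ has $|w^*-\hat w|\le n^{-\log n}$. Every control of every node is $Cn^{J/4+50}$-Lipschitz in the root variable, so its values at the two points differ by at most $n^{-2}$.

Hence every cell occupied by $w^*$ is met by $\hat w$, and is typical. Proposition 1 at the root, with $\gamma=0$, gives $p_K(w^*)\ge\frac34$. But $p_K(\hat w)<\frac14$, a contradiction. ∎

## V. Conclusions and Discussion

*The cost of local minimization:* Consider nonnegative losses with $L(0)$ and $\|D^4L\|$ at most $n^C$, for a sufficiently large constant $C$, and coefficients uniform on $[0,1]$. Fix a success probability in $(0,1)$. At accuracy $n^{-\log n}$, the query complexity of finding a local minimum of $F_\lambda$ lies between $n^{\Omega(\log n/\log\log n)}$ and $n^{O(\log n)}$. The regularizer of [1] therefore makes true local minima computable with far fewer than exponentially many queries. Combining it with a black-box saddle-escaping method cannot give a bound polynomial in $n$ and $\log(1/\varepsilon)$ on this class.

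*Scope of the bounds:* The constants in Theorem 1 are large, and we do not propose the method for practical training. The minimum it finds need not be global. The losses in Theorem 2 are constructed for the oracle model, so a polynomial algorithm that exploits the structure of deep linear networks remains possible.

*Open questions:* We have not closed the factor $\log\log n$ between the exponents. The lower bound needs accuracy $n^{-\log n}$, and our construction controls derivatives only up to order four. We do not know whether a superpolynomial lower bound holds at inverse-polynomial accuracy, or for polynomial losses of fixed degree.
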